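# When Are Graph-Based LMIs and Piecewise Linear Feedback Optimal? The Case of Square Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise linear feedback, designed through linear matrix inequalities (LMIs) indexed by a graph, approaches the best decay rate of an arbitrarily switched linear system. We study whether it reaches that rate. Our main results concern generic *square* systems, which have $M\ge2$ modes, $n\ge2$ states and $m=(M-1)n$ inputs. Their optimal robust rate is the reciprocal of the 1-radius of $M$ explicit dual matrices. A complete, deterministic, strongly connected graph gives this rate if and only if the transposed dual matrices map convex cones into one another, up to sign, along its edges. If some product of dual matrices has a dominant irrational rotation, then for that system and all nearby ones no graph is exact, and no controller selecting among finitely many state-feedback gains is optimal. A continuous static feedback is nevertheless optimal. For $n=2$, an optimal piecewise linear feedback exists if and only if there is an invariant multicone. Open sets of systems without an exact graph also exist for all $n\ge2$ and $1\le m\le n$, with at least two modes (three if $m=1$).

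## 1 Introduction

The object of this paper is the discrete-time switched system
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{1}$$
with $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m}$ for $i\in\langle M\rangle:=\{1,\dots,M\}$. The signal $\sigma$ is arbitrary and beyond the designer's influence. In the *robust* case, $u(k)$ is chosen without knowing $\sigma(k)$. In the *mode-dependent* case, $\sigma(k)$ is available.

Piecewise linear feedback suffices for stabilization in both cases (Blanchini et al., 2007). Building on the path-complete Lyapunov functions of Ahmadi et al. (2014), Della Rossa et al. (2024) showed how to compute such feedback from LMIs attached to a labeled graph. They left the conservatism of the different graphs as a question for further study. Alves Lima et al. (2025) then found a family of graphs that detects every stabilizable system, and Alves Lima et al. (2026) proved that controllers with memory stabilize no more systems than static ones. After rescaling the matrices, these results say that large graphs come arbitrarily close to the optimal decay rate, a quantity studied by Hu et al. (2017).

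They do not say whether the optimum is ever reached. In the decay-rate tables of Della Rossa et al. (2024), every increase of the graph order improves the bound. For stability analysis, where $B_i=0$, finite descriptions are believed to be the rule. The worst switching need not be periodic (Bousch & Mairesse, 2002), but it is conjectured to be so for almost all matrices (Maesumi, 2008). In practice, the exact rate is usually certified by the convex hull of finitely many segments or ellipses (Guglielmi & Protasov, 2013).

We prove that the corresponding expectation for feedback stabilization is false. We also determine when the graph-based conditions are exact, for generic systems with $M,n\ge2$ and $m=(M-1)n$. With two modes, these are the systems with as many inputs as states. Such a system has explicit *dual matrices* $L_1,\dots,L_M$, and we obtain the following results in the robust case.

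- The optimal rate is $1/\lambda$, where $\lambda=\lim_k\big(\sum\|L_{i_1}\cdots L_{i_k}\|\big)^{1/k}$. A continuous static feedback attains it (Theorem 1).
- A complete, deterministic, strongly connected graph is exact if and only if its nodes carry cones that the $L_i^\top$ respect, up to sign, along the edges (Theorem 2).
- If one product of dual matrices has a dominant irrational rotation, then on a whole neighborhood of the system no graph is exact and no finite set of state-feedback gains is optimal, whatever rule selects among them (Theorem 3).
- For $n=2$, the existence of an exact graph, of an optimal piecewise linear feedback, and of an invariant multicone are equivalent (Theorem 4).

Theorem 5 gives open sets without an exact graph for all $n\ge2$, $1\le m\le n$ and $M\ge2$, provided $M\ge3$ when $m=1$. The difference from stability analysis has a simple origin. The optimal input of a generic square system makes all modes equally harmful, so every switching sequence is a worst case.

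The number $\lambda$ is, up to a factor $M$, the 1-radius of the dual matrices (Jungers & Protasov, 2011). Its invariant convex bodies are due to Protasov (1997), and the measures that we use to represent them were studied by Guivarc'h and Le Page (2016). The cone condition is a signed form of the path-complete positivity of Forni et al. (2017), and is related to the multicones of Avila et al. (2010). The signed operator in Theorem 2 is of the kind used by Ogura et al. (2016) to bound the 1-radius from below. To our knowledge, these notions have not been connected with robust stabilization before.

Section 2 introduces the setting. Section 3 treats the robust case and gives examples. Section 4 transfers the results on graphs to mode-dependent systems with a common input matrix, and Section 5 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm and $\mathbb B$ its unit ball. For a word $w=i_1\cdots i_k$ over $\langle M\rangle$, we write $|w|=k$ and $L_w=L_{i_1}\cdots L_{i_k}$, with $L_\emptyset=I$. An *ellipsoid* is a set $Q^{1/2}\mathbb B$ with $Q\succeq0$, so centered segments are ellipsoids. A *proper cone* is closed, convex, pointed and has nonempty interior. A set of vectors or matrices is *Z-dense* if no nonzero homogeneous polynomial vanishes on it. If a finite union is Z-dense, so is one of its members.

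## 2 Preliminaries

### 2.1 Decay Rates and Graph-Based Conditions

**Definition 1 (Controllers).** A *robust controller* chooses $u(k)$ as a function of $x(0)$ and $\sigma(0),\dots,\sigma(k-1)$. A *mode-dependent controller* may also use $\sigma(k)$. The *rate* of a controller is the infimum of the $\gamma>0$ for which some $C$ gives $|x(k)|\le C\gamma^k|x(0)|$ for all $x(0)$, $\sigma$ and $k$.

We denote by $\rho^\star$ the infimum of the rates of robust controllers, and call a robust controller *optimal* if its rate is $\rho^\star$. It has *finitely many gains* if there is a finite set $\mathcal K\subset\mathbb R^{m\times n}$ such that $u(k)\in\{Kx(k):K\in\mathcal K\}$ at all times. A *piecewise linear feedback* is a static feedback with finitely many gains.

A set $\mathcal P$ is *$\rho$-contractive* if every $x\in\mathcal P$ admits an input $u$ with $A_ix+B_iu\in\rho\mathcal P$ for all $i$.

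A graph $\mathcal G=(S,E)$ has finitely many nodes and labeled edges $(a,b,i)\in S\times S\times\langle M\rangle$. It is *complete* if every node has an outgoing edge with each label, and *deterministic* if it has at most one. The conditions of Della Rossa et al. (2024) ask for $P_s\succ0$ and $K_s$ such that
$$(A_i+B_iK_a)^\top P_b(A_i+B_iK_a)\prec\gamma^2P_a,\qquad\forall(a,b,i)\in E.\tag{2}$$
They are LMIs in $P_s^{-1}$ and $K_sP_s^{-1}$. When $\mathcal G$ is complete, they yield a piecewise linear feedback of rate at most $\gamma$.

**Definition 2 (Exact graphs).** For a complete graph $\mathcal G$, let $\gamma(\mathcal G)\ge\rho^\star$ be the infimum of the $\gamma>0$ for which (2) is feasible. The graph is *exact* if $\gamma(\mathcal G)=\rho^\star$.

We call a graph *reduced* if it is complete, deterministic and strongly connected. We then write $a\cdot w$ for the node reached from $a$ by reading $w$. Every complete graph contains a reduced subgraph: keep one edge for each node and label, then take a terminal strongly connected component. This does not increase $\gamma(\mathcal G)$. The De Bruijn graph $\mathcal H^l(M)$, whose nodes record the last $l$ labels, is reduced.

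We use a standard reformulation of (2). Put $H_i=[A_i\ \ B_i]$ and $J=[I\ \ 0]$.

**Lemma 1.**

*(a) Conditions (2) are feasible if and only if there are matrices $Z_s\succ0$ of order $n+m$ with*
$$H_iZ_aH_i^\top\prec\gamma^2JZ_bJ^\top,\qquad\forall(a,b,i)\in E.\tag{3}$$

*(b) Let $\mathcal G$ be complete, $\gamma(\mathcal G)\le\rho$ and $\bigcap_i\ker B_i=\{0\}$. Then there are gains $K_s$ and ellipsoids $\mathcal E_s$, not all equal to $\{0\}$, such that $(A_i+B_iK_a)\mathcal E_a\subset\rho\,\mathcal E_b$ for all $(a,b,i)\in E$.*

**Proof.** For $Z\succeq0$, let $Q=JZJ^\top$ and $K=Z_{21}Q^\dagger$, where $Z_{21}$ is the lower left block. The Schur complement gives
$$\begin{bmatrix}I\\K\end{bmatrix}Q\begin{bmatrix}I\\K\end{bmatrix}^\top\preceq Z.\tag{4}$$
With $Q_s=P_s^{-1}$, condition (2) reads $(A_i+B_iK_a)Q_a(A_i+B_iK_a)^\top\prec\gamma^2Q_b$. Hence (3) implies (2). Conversely, the left side of (4) plus a small multiple of the identity turns a solution of (2) into one of (3).

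For (b), normalize solutions of (3) by $\sum_s\operatorname{tr}Z_s=1$ and take a limit point as $\gamma\downarrow\rho$. It satisfies $H_iZ_aH_i^\top\preceq\rho^2Q_b$, where $Q_s=JZ_sJ^\top$. If all $Q_s$ vanished, the assumption on the $B_i$ would force all $Z_s$ to vanish. By (4), the ellipsoids $Q_s^{1/2}\mathbb B$ have the required property. $\square$

### 2.2 Square Systems and Dual Matrices

Unless stated otherwise, $M\ge2$ and $n\ge2$.

**Definition 3 (Square systems).** System (1) is *square* if $m=(M-1)n$ and the matrix $H$ obtained by stacking $H_1,\dots,H_M$ is invertible. Its *dual matrices* $L_i\in\mathbb R^{n\times n}$ are given by
$$[L_1\ \cdots\ L_M]=JH^{-1}.$$
It is *nondegenerate* if all $L_i$ are invertible and the set of products $L_w$ is Z-dense.

For a square system and a fixed state $x$, the map $u\mapsto(x_i)_i=(A_ix+B_iu)_i$ is a bijection onto the solutions of
$$x=L_1x_1+\dots+L_Mx_M.\tag{5}$$
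Choosing an input thus amounts to choosing the $M$ possible successors subject to (5). Every tuple of invertible matrices arises in this way, since $[L_1\ \cdots\ L_M]$ can be completed to an invertible matrix.

**Remark 1 (Genericity).** The Zariski closure of a semigroup in $\mathrm{PGL}_n$ is a group. In a semisimple group in characteristic zero, the pairs generating a Zariski dense subgroup form a nonempty Zariski open set (Breuillard et al., 2012). The same holds for longer tuples, because a dense subgroup meets this set of pairs. Nondegenerate systems therefore form an open set of full measure among the systems with $m=(M-1)n$. For $n=2$, invertible dual matrices are nondegenerate unless they preserve a finite set of lines or are all similarities of one Euclidean norm. $\triangle$

We write $\Sigma=\{tL_w^\top: t\ne0,\ w\text{ a word}\}$.

**Lemma 2.** *A nondegenerate system has the following properties.*

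*(a) For $y\neq0$, the orbits $\{L_wy\}$ and $\{L_w^\top y\}$ are Z-dense. In particular, no finite nonempty family of proper nonzero subspaces is permuted by all $L_i$.*

*(b) There is no finite nonempty family of nonzero matrices $Q_s\succeq0$ such that, for all $a$ and $i$, some $L_iQ_bL_i^\top$ is proportional to $Q_a$.*

*(c) Some $h\in\Sigma$ has $n$ real eigenvalues of distinct moduli.*

**Proof.** Item (a) follows from the definition. In (b), fix $a$ and iterate. Every $L_w$ would belong to one of the finitely many sets $\{L: LQ_bL^\top\in\mathbb RQ_a\}$, and none of these is Z-dense.

For (c), the products with positive determinant, once normalized, form a Zariski dense subsemigroup of $\mathrm{SL}_n(\mathbb R)$. Every such semigroup contains a matrix whose eigenvalues have distinct moduli (Gol'dsheid & Margulis, 1989; Benoist & Quint, 2016, Chapter 6). $\square$

## 3 Optimal Robust Feedback

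In Sections 3.1–3.3, the system is square and nondegenerate.

### 3.1 The Optimal Rate

A probability measure $\nu$ on the unit sphere is an *eigenmeasure* if, for some $\lambda>0$,
$$\sum_i\int f(L_i\xi)\,d\nu(\xi)=\lambda\int f(\xi)\,d\nu(\xi)$$
for all Borel functions $f\ge0$ that are positively homogeneous of degree one. The next lemma is essentially known (Protasov, 1997; Guivarc'h & Le Page, 2016), and we include a short proof.

**Lemma 3.** *An eigenmeasure exists. For any eigenmeasure, $N(y):=\int|y^\top\xi|\,d\nu(\xi)$ is a norm, continuously differentiable away from $0$, and*
$$\sum_iN(L_i^\top y)=\lambda N(y),\qquad \lambda=\lim_{k\to\infty}\Big(\sum_{|w|=k}\|L_w\|\Big)^{1/k}.\tag{6}$$

**Proof.** Given $\nu$, push $|L_i\xi|\,d\nu(\xi)$ forward by $\xi\mapsto L_i\xi/|L_i\xi|$, sum over $i$ and normalize. This map is weakly continuous, and the Schauder–Tychonoff theorem gives a fixed point, which is an eigenmeasure.

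The support of an eigenmeasure is invariant under these maps of the sphere, so it spans $\mathbb R^n$ by Lemma 2(a). Hence $N$ is a norm. The first identity in (6) is the case $f(\xi)=|y^\top\xi|$. Iterating it and summing over a basis gives the second.

We now show that proper subspaces have measure zero. Otherwise, take a subspace $F$ of least dimension $r<n$ with $\nu(F)>0$, and put
$$\mu(w)=\int|L_w\xi|\,d\nu,\qquad\theta(w)=\frac1{\mu(w)}\int_{L_w^{-1}F}|L_w\xi|\,d\nu.$$
Since $\mu(w)$ is uniformly comparable to $\|L_w\|$, we have $\theta(w)\le C\nu(L_w^{-1}F)$. Moreover, $\theta(w)$ is the average of the $\theta(wi)$ with weights $\mu(wi)/(\lambda\mu(w))$, and these weights are bounded below by some $c>0$.

Let $\bar\theta=\sup\theta>0$. Distinct $r$-dimensional subspaces meet in null sets, so only a finite number $p$ of them have measure at least $\bar\theta/(2C)$. Choose $w$ with $\bar\theta-\theta(w)\le c^p\bar\theta/2$. Then $\theta(wv)\ge\bar\theta/2$ whenever $|v|\le p$. The increasing families $\{L_v^{-1}L_w^{-1}F:|v|\le k\}$, $0\le k\le p$, therefore have at most $p$ members. Two consecutive ones coincide, contradicting Lemma 2(a).

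Dominated convergence now shows that $\nabla N(y)=\int\operatorname{sign}(y^\top\xi)\,\xi\,d\nu$ exists and is continuous for $y\ne0$. $\square$

Fix an eigenmeasure. Let $V$ be the norm dual to $N$, let $\Omega=\{V\le1\}$, and put $X=\nab N$ for the gradient map, that is, $X(y)=\nabla N(y)$. Since $N$ is the support function of $\Omega$, the point $X(y)$ is the unique maximizer of $y^\top x$ over $\Omega$. Consequently, $\Omega$ is strictly convex and $X$ maps onto $\partial\Omega$. We also have $y^\top X(y)=N(y)$ and $X(ty)=\operatorname{sign}(t)X(y)$.

**Theorem 1 (Optimal rate).** *A nondegenerate square system satisfies $\rho^\star=1/\lambda$ and*
$$\min_u\max_iV(A_ix+B_iu)=V(x)/\lambda.$$
*The minimizer $\Phi^\star(x)$ is unique, and $\Phi^\star$ is a continuous, homogeneous, optimal feedback. It is determined by*
$$A_iX(y)+B_i\Phi^\star(X(y))=\lambda^{-1}X(L_i^\top y),\qquad y\ne0,\ i\in\langle M\rangle.\tag{7}$$

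**Proof.** Comparing support functions in (6) gives $L_1\Omega+\dots+L_M\Omega=\lambda\Omega$. By (5), this is the asserted min–max identity. The minimizing feedback multiplies $V$ by at most $1/\lambda$ at each step. Against any other input, some mode multiplies it by at least $1/\lambda$. Hence $\rho^\star=1/\lambda$.

Let $x=X(y)$, and suppose its successors satisfy $V(x_i)\le1/\lambda$. Then
$$N(y)=\sum_i(L_i^\top y)^\top x_i\le\lambda^{-1}\sum_iN(L_i^\top y)=N(y).$$
Equality holds in each term, so $\lambda x_i=X(L_i^\top y)$. This proves (7) and uniqueness. The map $\Phi^\star$ is homogeneous and locally bounded, and its graph is closed. It is therefore continuous. $\square$

**Remark 2 (LPV systems).** As $V$ is convex, $\Phi^\star$ keeps the rate $1/\lambda$ when $(A,B)$ varies arbitrarily in the convex hull of the modes. This is thus also the optimal robust rate of the polytopic linear parameter-varying (LPV) system, and the non-optimality results below apply to it. $\triangle$

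Multiplying all $(A_i,B_i)$ by a positive constant multiplies all rates by that constant and divides the $L_i$ by it. We therefore normalize $\lambda=1$ in the lemmas and proofs of Sections 3.2 and 3.3.

### 3.2 Characterization of Exact Graphs

We first examine where a contractive family of ellipsoids touches $\partial\Omega$.

**Lemma 4.** *Let $\mathcal P\ne\{0\}$ be the convex hull of finitely many ellipsoids $\mathcal E_s=Q_s^{1/2}\mathbb B$. Suppose it is $1$-contractive and scaled so that $\max_{\mathcal P}V=1$. Put $Y_s=\{y\ne0:X(y)\in\mathcal E_s\}$. Then $\bigcup_sY_s$ is nonempty and invariant under every $L_i^\top$, and*
$$N(y)=\sqrt{y^\top Q_sy},\qquad X(y)=Q_sy/N(y),\qquad\forall y\in Y_s.\tag{8}$$

**Proof.** The set $\mathcal P\subset\Omega$ contains a point of $\partial\Omega$. Each $X(y)$ is extreme in $\Omega$, so it lies in $\mathcal P$ only if it lies in some $\mathcal E_s$. An input keeping the successors of $X(y)$ in $\mathcal P$ must be $\Phi^\star(X(y))$, so (7) gives the invariance. For $y\in Y_s$, the point $X(y)$ also maximizes $y^\top x$ over $\mathcal E_s$, which gives (8). $\square$

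**Lemma 5.** *Let $q_0,\dots,q_M$ be nonzero positive semidefinite quadratic forms with $\sqrt{q_0}=\sum_{i=1}^M\sqrt{q_i}$ on a Z-dense set. Then every $q_i$ of rank at least two is proportional to $q_0$.*

**Proof.** On a Z-dense subset, the square root of each rank-one form is a fixed linear form. After grouping proportional forms, the identity $\sum_{i\ge1}\sqrt{q_i}-\sqrt{q_0}=0$ becomes $\ell+\sum_jc_j\sqrt{p_j}=0$. Here $\ell$ is linear, and the $p_j$ are pairwise non-proportional forms of rank at least two. They are irreducible in $\mathbb R[y]$.

The product of $\ell+\sum_j\pm c_j\sqrt{p_j}$ over all signs is a homogeneous polynomial vanishing on a Z-dense set. It is zero, so one factor vanishes in the field generated over $\mathbb R(y)$ by the $\sqrt{p_j}$. Since $1$ and the square roots of distinct primes are linearly independent over $\mathbb R(y)$, all $c_j$ are zero. But $c_j>0$ for every group that does not contain $q_0$. $\square$

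**Theorem 2 (Exact graphs).** *For a nondegenerate square system, a reduced graph $\mathcal G$ is exact if and only if there are proper cones $C_s\subset\mathbb R^n$ and signs $\varepsilon_{a,i}\in\{-1,1\}$ such that*
$$\varepsilon_{a,i}L_i^\top C_a\subset C_{a\cdot i},\qquad\forall a\in S,\ i\in\langle M\rangle.\tag{9}$$
*In that case, a continuous piecewise linear feedback is optimal, and $\lambda$ is the spectral radius of the operator on $(\mathbb R^n)^S$ defined by*
$$(\mathcal Lv)_a=\sum_i\varepsilon_{a,i}L_iv_{a\cdot i}.$$

**Proof.** *Necessity.* Take the gains and ellipsoids of Lemma 1(b), scaled as in Lemma 4, and put $\Gamma_{a,i}=A_i+B_iK_a$. By Theorem 1,
$$\Gamma_{a,i}X(y)=X(L_i^\top y)\in\mathcal E_{a\cdot i},\qquad\forall y\in Y_a.\tag{10}$$
Thus $L_i^\top Y_a\subset Y_{a\cdot i}$. Some $Y_s$ is Z-dense by Lemma 2(a), and strong connectivity makes all of them Z-dense. On $Y_a$, equations (6) and (8) give
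$$\sqrt{y^\top Q_ay}=\sum_i\sqrt{y^\top L_iQ_{a\cdot i}L_i^\top y}.$$
By Lemma 5, if $Q_{a\cdot i}$ has rank at least two, then $Q_a$ is proportional to $L_iQ_{a\cdot i}L_i^\top$ and has the same rank. If any $Q_s$ had rank at least two, this would propagate backwards to every edge, contradicting Lemma 2(b).

Hence $Q_s=v_sv_s^\top$, and $X=\pm v_s$ on $Y_s$. By (10), $\Gamma_{a,i}v_a=\varepsilon_{a,i}v_{a\cdot i}$ for some signs. Define
$$C_s=\{y:N(y)=y^\top v_s\}=\{0\}\cup\{y\neq0:X(y)=v_s\}.$$
This cone is closed, convex and pointed. It has nonempty interior because $C_s\cup-C_s$ contains the Z-dense set $Y_s$. Equation (10) gives (9).

*Sufficiency.* By (9), $\mathcal L$ preserves the product of the dual cones $C_s^*$. The Perron–Frobenius theorem for proper cones (Berman & Plemmons, 1994, Chapter 1) says that its spectral radius is an eigenvalue.

This radius is at most $1$, since $\sum_iL_i\Omega=\Omega$ implies that $\mathcal L$ does not increase $\max_sV(v_s)$. For the reverse bound, take $z_s\in\operatorname{int}C_s^*$ and $c>0$ with $y^\top z_s\ge cN(y)$ on $C_s$. For $y\in C_a$ and every $k$,
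$$y^\top(\mathcal L^kz)_a\ge c\sum_{|w|=k}N(L_w^\top y)=cN(y).$$
The radius is therefore $1$, and there is $v\ne0$ with $\mathcal Lv=v$.

Define subspaces by
$$F_0(a)=\mathbb Rv_a,\qquad F_{j+1}(a)=\sum_iL_iF_j(a\cdot i).$$
They increase with $j$, and their limits satisfy $L_iF(a\cdot i)\subset F(a)$. By strong connectivity, all $F(a)$ have the same positive dimension. They are thus permuted by the $L_i$, and Lemma 2(a) gives $F(a)=\mathbb R^n$.

For each $a$, choose a basis adapted to the chain $(F_j(a))_j$, containing $v_a$ if $v_a\ne0$. The *level* of a basis vector $e$ is the least $j$ with $e\in F_j(a)$. By (5), we can define $K_a$ on this basis so that, for every $i$,
$$\Gamma_{a,i}v_a=\varepsilon_{a,i}v_{a\cdot i}\quad\text{if }v_a\ne0,\qquad\Gamma_{a,i}e\in F_{j-1}(a\cdot i)\quad\text{if $e$ has level }j\ge1.$$
Let $P_a$ make the vectors $t^{\operatorname{level}(e)}e$ orthonormal. As $t\downarrow0$, the norm of $\Gamma_{a,i}$ from the $P_a$-norm to the $P_{a\cdot i}$-norm is at most $1+O(t)$. Hence $\gamma(\mathcal G)=1$.

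Finally, start at a fixed node from its basis vectors, and apply these gains along all words. Only finitely many states occur: after boundedly many steps the state is some $\tau v_b$, and all later states are $0$ or of the form $\pm\tau v_{b'}$. Their symmetric convex hull is a $1$-contractive polytope with $0$ in its interior. Triangulate its boundary and extend admissible vertex inputs linearly to each simplicial cone, as in Gutman and Cwikel (1986). The resulting feedback is continuous and piecewise linear, and does not increase the gauge of the polytope. $\square$

**Corollary 1 (De Bruijn graphs).** *Suppose that, for a nondegenerate square system, some $L_w$ has no real eigenvalue of maximal modulus. Then $\gamma(\mathcal H^l(M))>\rho^\star$ for every $l$.*

**Proof.** Every word labels a closed walk in $\mathcal H^l(M)$. Under (9), one of $\pm L_w^\top$ would preserve a proper cone, and its spectral radius would be an eigenvalue. $\square$

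### 3.3 Non-Optimality of Piecewise Linear Feedback

Theorem 2 concerns one type of certificate. We now turn to the controllers themselves. The first lemma shows that an optimal set of gains must reproduce $\Phi^\star$ on an invariant set.

**Lemma 6.** *Suppose an optimal controller has a finite gain set $\mathcal K$. Then there is a minimal nonempty closed $\Sigma$-invariant subset $\Lambda$ of $\mathbb R^n\setminus\{0\}$ such that every $y\in\Lambda$ admits $K\in\mathcal K$ with*
$$X(L_i^\top y)=(A_i+B_iK)X(y),\qquad\forall i\in\langle M\rangle.\tag{11}$$

**Proof.** Fix $k$. Consider the trees $(x_w)_{|w|\le k}$ with $V(x_\emptyset)=1$ and $x_{wi}=(A_i+B_iK_w)x_w$, where $K_w\in\mathcal K$. They form a compact set.

If every such tree leaves $\Omega$, there is $\eta>0$ with $\max_wV(x_w)\ge1+\eta$ for all of them. From any state and history, the switching can then multiply $V$ by $1+\eta$ within $k$ steps. The rate is at least $(1+\eta)^{1/k}>1$, contrary to optimality.

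Trees contained in $\Omega$ therefore exist for every $k$, and a diagonal argument gives an infinite one. Write $x_\emptyset=X(y_0)$. By Theorem 1 and induction, $x_w=X(L_w^\top y_0)$. The set of $y$ for which (11) has a solution in $\mathcal K$ is closed and invariant under nonzero scalars. It thus contains the closure of $\Sigma y_0$, which contains a minimal set by compactness of projective space. $\square$

Call a set $gU$ a *piece* if $g\in\Sigma$ and $U\subset\Lambda$ is nonempty and relatively open. Nonempty relatively open subsets of pieces are pieces, and so are images of pieces under $\Sigma$. Two facts will be used.

**(P1)** For each such $U$, there is a finite set of words such that every $y\in\Lambda$ satisfies $tL_v^\top y\in U$ for one of these words $v$ and some $t\ne0$. This follows from minimality and compactness. By Lemma 2(a), it implies that no piece lies in a line.

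**(P2)** Let $Y$ be a piece and $g\in\Sigma$. A dense set of points of $Y$ have a relative neighborhood on which $X(gy)=\Gamma X(y)$ for a constant matrix $\Gamma$. Indeed, iterating (11) covers $Y$ by finitely many relatively closed sets, each carrying one such identity.

The next lemma is the main step of the argument.

**Lemma 7.** *In the situation of Lemma 6, $X$ is constant on some piece.*

**Proof.** Suppose that $X$ is nonconstant on every piece.

*Step 1: tangent pairs.* A *tangent pair* of a piece $Y$ is a pair $(y,\xi)$ with $y\in Y$ and
$$\xi=\lim_kt_k\big(X(y_k)-X(y)\big),\qquad y_k\in Y,\quad y_k\to y,\quad t_k\in\mathbb R.$$
By our supposition, every $y\in Y$ belongs to a tangent pair with $\xi\ne0$. For $\Delta_k=X(y_k)-X(y)$, the maximizing property of $X$ gives $y^\top\Delta_k\le0\le y_k^\top\Delta_k$. Hence $|y^\top\Delta_k|\le|y_k-y|\,|\Delta_k|$, and every tangent pair satisfies $y^\top\xi=0$.

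Let $W(Y)=\operatorname{span}X(Y)$. Let $T(Y)\subset\mathbb R^n\otimes W(Y)$ be spanned by the tensors $y\otimes\xi$ of the tangent pairs. Choose a piece $Y=g_0U$ minimizing first $\dim W(Y)$ and then $\dim T(Y)$. All its nonempty relatively open subsets have the same two spaces, which we call $W$ and $T$.

Consider the real algebraic group
$$G=\{(g,\Gamma)\in\mathrm{GL}(\mathbb R^n)\times\mathrm{GL}(W):(g\otimes\Gamma)T=T\}.$$
Fix a tangent pair $(y_1,\xi_1)$ of $Y$ with $\xi_1\ne0$. The functional $y\otimes\xi\mapsto y^\top\xi$ vanishes on $T$, so
$$(gy_1)^\top\Gamma\xi_1=0,\qquad\forall(g,\Gamma)\in G.\tag{12}$$

*Step 2: the group is large.* Call $(g,\Gamma)$ a *return pair* if $g\in\Sigma$ and there is a nonempty relatively open $Y'\subset Y$ such that $gY'\subset Y$ and $X\circ g=\Gamma X$ on $Y'$. Then $\Gamma W=W(gY')=W$ by minimality. The pair also maps tangent pairs of $Y'$ to tangent pairs of $Y$. Hence $(g,\Gamma|_W)\in G$.

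Let $w$ be any word, and apply (P1) to $L_w^\top y_1$. For some $t$ and some $v$ in a fixed finite set, $g=tg_0L_v^\top L_w^\top$ maps a relative neighborhood of $y_1$ in $Y$ into $Y$. By (P2), $g$ belongs to a return pair. Finitely many translates of the first projection of $G$ therefore cover all the $L_w^\top$.

That projection is thus Z-dense. It is a semialgebraic group containing the nonzero scalars, so it has nonempty interior. The Lie algebra $\mathfrak g$ of $G$ consequently projects onto $\mathfrak{gl}_n$. By Levi's theorem, there is a representation $\pi$ of $\mathfrak{sl}_n(\mathbb R)$ on $W$ with $(a,\pi(a))\in\mathfrak g$ for all $a\in\mathfrak{sl}_n$.

*Step 3: identification of the group.* By (12), $\mathfrak g$ does not contain $\mathfrak{sl}_n\oplus0$, so $\pi\ne0$. The only nontrivial representations of $\mathfrak{sl}_n$ of dimension at most $n$ are the standard one and its dual. Hence $W=\mathbb R^n$, and $\pi$ is the differential of
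$$\Pi(g)=RgR^{-1}\qquad\text{or}\qquad\Pi(g)=Rg^{-\top}R^{-1}$$
for some invertible $R$.

The space $\mathfrak k=\{b:(0,b)\in\mathfrak g\}$ is stable under commutators with $\pi(\mathfrak{sl}_n)=\mathfrak{sl}_n$. It cannot contain $\mathfrak{sl}_n$, since $\mathfrak g$ would then contain $\mathfrak{sl}_n\oplus0$. It therefore consists of scalars.

For $(g,\Gamma)\in G$ and $a\in\mathfrak{sl}_n$, the matrix $\Gamma\pi(a)\Gamma^{-1}-\pi(gag^{-1})$ lies in $\mathfrak k$ and has trace zero, so it vanishes. Thus $\Pi(g)^{-1}\Gamma$ commutes with $\mathfrak{sl}_n$, and
$$\Gamma\text{ is a nonzero multiple of }\Pi(g),\qquad\forall(g,\Gamma)\in G.\tag{13}$$

*Step 4: contradiction.* Take $h$ from Lemma 2(c). The eigenvalues of $\Pi(h)$ also have distinct moduli. Let $y^+$ and $x^+$ be dominant eigenvectors of $h$ and $\Pi(h)$.

By nondegeneracy, choose $g'\in\Sigma$ such that, in the respective eigenbases, $g'y_1$ has a nonzero component along $y^+$, while $\Pi(g')X(y_1)$ and $\Pi(g')\xi_1$ have nonzero components along $x^+$. Then $t_kh^kg'y_1\to y^+$ for suitable scalars $t_k$, so $y^+\in\Lambda$. Choose $g''\in\Sigma$ with $g''y^+\in U$, and put
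$$g_k=t_kg_0g''h^kg'\quad(k\ge1),\qquad y_\infty=g_0g''y^+,\qquad x_\infty=\Pi(g_0g'')x^+.$$

For large $k$, the matrix $g_k$ maps a relative neighborhood of $y_1$ in $Y$ into $Y$. By (P2), (13) and continuity, $X(g_ky_1)$ is parallel to $\Pi(g_k)X(y_1)$. In the limit, $X(y_\infty)$ is parallel to $x_\infty$.

On the other hand, (12) and (13) give $(g_ky_1)^\top\Pi(g_k)\xi_1=0$. Normalizing and passing to the limit gives $y_\infty^\top x_\infty=0$. Therefore $N(y_\infty)=y_\infty^\top X(y_\infty)=0$, which is impossible because $N$ is a norm. $\square$

A matrix has a *dominant rotation* if its eigenvalues of maximal modulus are exactly one simple non-real pair $re^{\pm\mathrm i\theta}$. The rotation is *irrational* if $\theta/\pi\notin\mathbb Q$.

**Theorem 3 (Non-optimality on an open set).** *Suppose that some product $L_w$ of a nondegenerate square system has a dominant irrational rotation. Then, for every system in a neighborhood of it:*

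*(a) no robust controller with finitely many gains is optimal;*

*(b) no complete graph is exact;*

*(c) no convex hull of finitely many ellipsoids, other than $\{0\}$, is $\rho^\star$-contractive.*

**Proof.** We show that $X$ is injective on the unit sphere for all nearby systems, and then deduce the three statements.

*Step 1: the given system.* Let $\nu$ be any eigenmeasure, and let $D$ be the dominant plane of $L_w$. The support of $\nu$ contains a vector with a nonzero spectral component in $D$. Its normalized iterates under $L_w$ accumulate on the whole unit circle of $D$. The support therefore contains the unit circle of every plane $L_vD$.

Let $y,y'$ be linearly independent. By nondegeneracy, they define independent functionals on some $L_vD$. Hence $y^\top\xi>0>y'^\top\xi$ at some point of the support, and
$$N(y+y')<N(y)+N(y').\tag{14}$$
This also holds for $y'=-y\ne0$, and so for any two distinct unit vectors. Since $X(y)=X(y')$ would give equality, $X$ is injective on the sphere.

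*Step 2: nearby systems.* Suppose injectivity fails for a sequence of systems converging to the given one. They are eventually square and nondegenerate. For the $j$-th system, choose unit vectors with $X_j(y_j)=X_j(y_j')$ whose angle $\alpha_j>0$ is as large as possible. By (7), equality of the values of $X_j$ is preserved by every transposed product of that system. No such product can therefore increase their angle.

Along a subsequence, the eigenmeasures converge weakly to an eigenmeasure of the given system, and $y_j,y_j'$ converge. The limit vectors give equality in (14), so they are the same vector $y$. Along a further subsequence, $(y_j'-y_j)/\alpha_j$ tends to a unit vector $\eta\perp y$. The bound on angles becomes
$$|gy\wedge g\eta|\le|gy|^2\tag{15}$$
for all $g\in\Sigma$, and hence for all $g$ in the closure of $\Sigma$.

Let $D'$ be the dominant plane of $L_w^\top$. In a suitable basis of $D'$, the closure of $\Sigma$ contains, for every angle $\varphi$, the matrix $R_\varphi$ that projects spectrally onto $D'$ and then rotates by $\varphi$. Choose $g'\in\Sigma$ such that $R_0g'y$ and $R_0g'\eta$ are independent. As $\varphi$ varies, $R_\varphi g'y$ describes an ellipse in $D'$, while $R_\varphi g'y\wedge R_\varphi g'\eta$ is constant and nonzero.

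For $g''\in\Sigma$, let $s_1\ge s_2$ be the singular values of $g''|_{D'}$. Apply (15) to $g''R_\varphi g'$, with $R_\varphi g'y$ in the least expanded direction. This gives $s_1s_2\le Cs_2^2$, with $C$ independent of $g''$.

Now take $g''=h^kg'''$, with $h$ from Lemma 2(c) and $g'''\in\Sigma$ such that $g'''D'$ has a nonzero component along the dominant eigenvector of $h$. Then $s_1/s_2\to\infty$ as $k\to\infty$, a contradiction.

*Step 3: conclusions.* Consider a nondegenerate system with $X$ injective on the sphere. No piece lies in a line, so Lemmas 6 and 7 give (a). An exact graph has an exact reduced subgraph, so Theorem 2 and (a) give (b).

Suppose (c) fails, and apply Lemma 4. The set $S'$ of indices for which $Y_s$ is Z-dense is nonempty. By (8) and injectivity, $\operatorname{rank}Q_s\ge2$ for $s\in S'$.

Given $a\in S'$, there are indices $b_1,\dots,b_M$ and a Z-dense subset of $Y_a$ on which $L_i^\top y\in Y_{b_i}$ for all $i$. Each $b_i$ belongs to $S'$. By (6), (8) and Lemma 5, $L_iQ_{b_i}L_i^\top$ is proportional to $Q_a$. This contradicts Lemma 2(b). $\square$

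**Remark 3 (Size of the open set).** Fix a word $w$ and a root of unity $\zeta\ne1$. The invertible tuples for which two eigenvalues of $L_w$ have ratio $\zeta$ lie in a proper algebraic set, as the tuple $L_i=I$ shows. Theorem 3 therefore applies to almost every square system for which some product has a dominant rotation. In particular, it gives a nonempty open set for all $n,M\ge2$. $\triangle$

In the plane, Lemma 7 leads to a full characterization. An *arc* is a proper closed interval of positive length in the projective line. A *multicone* is a nonempty finite union of disjoint arcs.

**Theorem 4 (Planar systems).** *For a nondegenerate square system with $n=2$, the following are equivalent:*

*(i) some complete graph is exact;*

*(ii) some continuous piecewise linear feedback is optimal;*

*(iii) some robust controller with finitely many gains is optimal;*

*(iv) there is a multicone mapped into itself by all $L_i^\top$.*

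**Proof.** Theorem 2 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Under (iv), each $L_i^\top$ maps each arc into a single arc. This defines a complete deterministic graph on the arcs. Choosing a proper cone above each arc gives (9), so any reduced subgraph is exact. This proves (i).

Assume (iii). By Lemma 7, $X$ has a constant value $\bar x\ne0$ on some piece. By (P1), each point of $\Lambda$ has a relative neighborhood that an element of $\Sigma$ maps into this piece. On that neighborhood, (11) gives $\Gamma X(y)=\bar x$ for one of finitely many matrices $\Gamma$.

The solutions of $\Gamma x=\bar x$ lie in an affine line, which meets the strictly convex curve $\partial\Omega$ at most twice. By compactness, $X(\Lambda)$ is finite.

By (7), the set $X^{-1}(X(\Lambda))$ is invariant under all $L_i^\top$. In the projective line it is a finite disjoint union of arcs and points. It contains an arc, since $\Lambda$ contains infinitely many lines. The union of its arcs is an invariant multicone. $\square$

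### 3.4 Other Numbers of Inputs

A square system persists as a subsystem when a larger system is perturbed. This extends part of Theorem 3 to other dimensions.

**Theorem 5.** *Let $n\ge2$, $1\le m\le n$ and $M\ge2$, with $M\ge3$ if $m=1$. There is a nonempty open set of systems (1) for which no complete graph is exact. It can be chosen so that, in addition:*

- *if $m\ge2$, no convex hull of finitely many ellipsoids with nonempty interior is $\rho^\star$-contractive;*
- *if $m=n$, no robust controller with finitely many gains is optimal.*

**Proof.** *Step 1: a cascade form.* Fix a two-mode square system with $m$ states and $m$ inputs, allowing $m=1$. Let $\mathcal F_0$ be the system on $(x',x'')\in\mathbb R^m\times\mathbb R^{n-m}$ in which $x'$ follows this system in modes 1 and 2, and all other blocks are zero.

For a system near $\mathcal F_0$ and a small matrix $\Theta$, use the coordinates $z=x'+\Theta x''$ and $x''$. In modes 1 and 2,
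$$z^+=\hat A_iz+\hat B_iu+D_ix'',$$
where $(\hat A_i,\hat B_i)$ is square, with dual matrices $\hat L_i$. At $\mathcal F_0$ we have $\hat L_1D_1+\hat L_2D_2=-\Theta$. The implicit function theorem gives a small $\Theta$, continuous in the data, for which this sum vanishes.

By (5), $D_i=\hat B_iF$ for a common small matrix $F$. Taking $u+Fx''$ as the new input gives
$$z^+=\hat A_iz+\hat B_iu,\qquad i=1,2.\tag{16}$$
All remaining blocks are small. These changes of variables preserve the properties in the statement.

*Step 2: $m\ge2$.* Choose the fixed system as in Theorem 3, and let $\lambda,V,\Phi^\star$ refer to (16). Weak limits of eigenmeasures are eigenmeasures. Hence, uniformly near $\mathcal F_0$, the norm $V$ is comparable to $|\cdot|$, and $\lambda^{\pm1}$ and $|\Phi^\star(z)|/|z|$ are bounded.

When the remaining blocks are small enough, $u=\Phi^\star(z)$ multiplies $\max\{V(z),|x''|\}$ by at most $1/\lambda$ in every mode. Thus $\rho^\star\le1/\lambda$ for the full system.

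The $(z,u)$ blocks of any solution of (3) solve (3) for (16), on the edges labeled 1 and 2. Theorem 3(b) gives $\gamma(\mathcal G)>1/\lambda$. Likewise, a $\rho^\star$-contractive hull of ellipsoids with nonempty interior would project to a nonzero $(1/\lambda)$-contractive one for (16), contradicting Theorem 3(c). When $m=n$, restricting a controller to modes 1 and 2 reduces the last assertion to Theorem 3(a).

*Step 3: $m=1$.* Take the fixed system $z^+=z\pm u$. After adding a small multiple of $z$ to the input, modes 1 and 2 read
$$z^+=\rho z+b_iu,\qquad x''^+=E_ix''+c_iz+d_iu,$$
with $b_1>0>b_2$ and $\rho=1/(\hat L_1+\hat L_2)$. The input $u=0$ multiplies $\max\{|z|,|x''|\}$ by at most $\rho$ in every mode, so $\rho^\star\le\rho$.

Let $D_3$ be the coefficient of $x''$ in $z^+$ in mode 3. Restrict to the nonempty open set on which $E_1,E_2$ are invertible, $(D_3,E_1)$ is observable, and the contractions $f_i(p)=(E_ip+c_i)/\rho$ have different fixed points.

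Suppose $\gamma(\mathcal G)\le\rho$, and take the ellipsoids of Lemma 1(b). Let $\bar z$ be the maximum of $|z|$ over their union. At a point with $z=\bar z$, modes 1 and 2 force $u=0$.

If $\bar z=0$, every point of the ellipsoids satisfies $D_3E_1^kx''=0$ for all $k$. Observability then makes all the ellipsoids equal to $\{0\}$, a contradiction.

If $\bar z>0$, each ellipsoid has at most one point with $z=\bar z$. The corresponding vectors $x''/\bar z$ form a finite nonempty set invariant under $f_1$ and $f_2$. An injective contraction permutes this set, so the set consists of its fixed point. The two fixed points would coincide, again a contradiction. $\square$

### 3.5 Examples

In the first two examples, $A_1=A_2=A$, $B_1=I$ and $B_2=\operatorname{diag}(1/2,1/3)$. They describe a planar plant whose actuators intermittently lose effectiveness. The dual matrices are
$$L_1=-A^{-1}\operatorname{diag}(1,1/2),\qquad L_2=A^{-1}\operatorname{diag}(2,3/2).$$

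**Example 1 (No optimal piecewise linear feedback).** For $\alpha>0$, take
$$A=\alpha\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad L_1=-\frac1{4\alpha}\begin{bmatrix}2&1\\-2&1\end{bmatrix},\qquad L_2=\frac1{4\alpha}\begin{bmatrix}4&3\\-4&3\end{bmatrix}.$$
The rotation angle of $-L_1$ satisfies $2\cos\theta=3/2$. This is not an algebraic integer, so the rotation is irrational, and no finite set of lines is invariant. The two matrices have positive determinants and do not commute, so they are not similarities of one Euclidean norm. Theorem 3 applies to this plant and to all small perturbations of its matrices.

**Example 2 (One quadratic is exact).** Take $A=\alpha\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$. Now $-L_1$ and $L_2$ have positive entries and no common eigenvector, so the system is nondegenerate. The positive orthant satisfies (9) for the one-node graph, and
$$\mathcal L=L_2-L_1=\frac1\alpha\begin{bmatrix}3&2\\3&4\end{bmatrix}.$$
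Theorem 2 gives $\gamma(\mathcal H^0(2))=\rho^\star=\alpha/6$. No nonlinear or dynamic robust controller improves on the classical quadratic bound.

**Example 3 (Two nodes beat every De Bruijn graph).** Let
$$L_1^\top=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad L_2^\top=\begin{bmatrix}4&4\\1&0\end{bmatrix},$$
realized by $A_1=A_2=(L_1+L_2)^{-1}$, $B_1=L_1^{-1}$ and $B_2=-L_2^{-1}$. The eigenvalues of $L_2^\top$ have distinct moduli and its eigenlines are not orthogonal, so the system is nondegenerate. By Corollary 1 applied to $L_1$, no De Bruijn graph is exact.

However, the cones $C_1=\{2|y_2|\le y_1\}$ and $C_2=\{2|y_1|\le y_2\}$ satisfy
$$L_1^\top C_1=C_2,\qquad L_1^\top C_2=-C_1,\qquad L_2^\top(C_1\cup C_2)\subset C_1.$$
The two-node graph in which label 1 exchanges the nodes and label 2 leads to the first node is therefore exact. The characteristic polynomial of $\mathcal L$ is $t(t^3-4t^2-9t+4)$. Its largest root is $\lambda\approx5.503$, and $\rho^\star=1/\lambda$.

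## 4 Mode-Dependent Case

For a complete deterministic graph, the mode-dependent conditions of Della Rossa et al. (2024) are (2) with $K_{a,i}$ in place of $K_a$. Let $\gamma_{\rm md}(\mathcal G)$ be their infimal rate.

Assume a common input matrix $B$ of full column rank. Choose coordinates $x=(z,p)\in\mathbb R^{n-m}\times\mathbb R^m$ in which $B=[0\ \ I]^\top$, and let $\tilde H_i$ consist of the first $n-m$ rows of $A_i$. The *quotient system* is
$$z(k+1)=\tilde H_{\sigma(k)}\begin{bmatrix}z(k)\\p(k)\end{bmatrix},\tag{17}$$
with $p$ regarded as its input.

**Proposition 1.** *Suppose $n-m\ge2$ and (17) is square and nondegenerate, with $\lambda$ and $\gamma(\mathcal G)$ defined for (17). Then the optimal mode-dependent rate of (1) is $1/\lambda$, and $\gamma_{\rm md}(\mathcal G)=\gamma(\mathcal G)$ for every complete deterministic graph.*

**Proof.** The value $p(k)$ is fixed before $\sigma(k)$ is known, so Theorem 1 bounds every mode-dependent rate below by $1/\lambda$. Knowing $\sigma(k)$, the controller can compute $z(k+1)$ and impose $p(k+1)=\Phi^\star(z(k+1))$. This attains the bound.

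With $Z_s=P_s^{-1}$, the mode-dependent conditions read
$$(A_i+BK_{a,i})Z_a(A_i+BK_{a,i})^\top\prec\gamma^2Z_b.$$
Their upper left blocks are exactly (3) for (17). Conversely, take a solution of (3), and let $K_b$ be the gain associated with $Z_b$ in (4). Choose $K_{a,i}$ so that
$$A_i+BK_{a,i}=\begin{bmatrix}I\\K_b\end{bmatrix}\tilde H_i,\qquad b=a\cdot i.$$
By (3) and (4), the mode-dependent conditions hold for every larger $\gamma$. $\square$

Condition (9) for the quotient system thus characterizes the reduced graphs that are exact in the mode-dependent sense. In particular, among the two-mode systems with four states, two inputs and a common $B$, there is a nonempty open set for which no complete deterministic graph gives the optimal mode-dependent rate.

## 5 Conclusions

For generic square systems, we identified the optimal robust decay rate and characterized the reduced graphs whose LMIs deliver it. When some product of dual matrices has a dominant irrational rotation, the optimum is attained by a continuous feedback but by no finite set of state-feedback gains. This persists under all small perturbations of the plant. Graph hierarchies therefore fail to terminate on open sets of systems, whichever graphs are used.

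Three questions remain open. For $n\ge3$, we do not know whether an optimal piecewise linear feedback for a nondegenerate square system implies an exact graph. For $m<n$, Theorem 5 excludes exact graphs but does not exclude optimal piecewise linear feedback. Finally, the case of two modes and a single input is not covered.
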